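# A (7/8 − ε)-Approximation Algorithm for MAX SAT on Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

MAX SAT asks for a truth assignment that satisfies clauses of the largest possible total weight. Asano and Williamson gave a family of functions that round the linear programming relaxation of Goemans and Williamson within a factor of 3/4. We ask what the same functions achieve when the relaxation keeps its variables but is tightened by products of two of them. The answer is exactly 7/8, with clauses of all lengths allowed. The tightened relaxation is not convex, but we can find a good solution to it when the graph recording which variables share a clause is an expander. For every fixed $\varepsilon>0$ we obtain a deterministic $(7/8-\varepsilon)$-approximation algorithm for instances whose graph has a bounded number of normalized eigenvalues above $c\varepsilon^2$, where $c$ is an absolute constant. On unrestricted instances the best proven guarantee is 5/6, and .8734 is impossible assuming the Unique Games Conjecture and $P\ne NP$. Assuming Feige's random 3SAT hypothesis, we show that 7/8 is optimal on expanders. Finally, products of three variables give a randomized $(.92-\varepsilon)$-approximation algorithm when no two of the $n$ variables share more than an $O(1/n^2)$ fraction of the weight.

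## 1 Introduction

An instance $(\mathcal C,w)$ of MAX SAT consists of clauses $C_j$ over boolean variables $x_1,\dots,x_n$, with positive weights $w(C_j)$ of sum $W$. Clause $C_j$ is a disjunction of $k_j\ge1$ literals on distinct variables. The *value* of a truth assignment is the weight of the clauses it satisfies, and the optimal value $\hat W$ is at least $W/2$. An *$\alpha$-approximation algorithm* finds an assignment of value at least $\alpha\hat W$ in polynomial time. In MAX $k$SAT all clauses have length at most $k$.

For $\boldsymbol y\in[0,1]^n$, let $C_j(\boldsymbol y)$ be the probability that $C_j$ is satisfied when each $x_i$ is independently true with probability $y_i$. Let

$$F(\boldsymbol y)=\sum_j w(C_j)\,C_j(\boldsymbol y).$$

The method of conditional probabilities converts $\boldsymbol y$ into a truth assignment of value at least $F(\boldsymbol y)$.

Yannakakis [24] and Goemans and Williamson [17] gave 3/4-approximation algorithms for MAX SAT, the latter by rounding a linear program (LP). Asano and Williamson [8] introduced a one-parameter family of rounding functions for this LP, determined their performance on each clause length, and combined them with semidefinite programming to reach .7846. This was raised to .7877 by Asano [7], to .7968 by Avidor, Berkovitch, and Zwick [9], and recently to 5/6 by Deng [15]. A second algorithm in [9] has a conjectured guarantee of .8434.

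The natural target was 7/8. It is attained for MAX 3SAT [20, 25], and Håstad [19] showed that it cannot be exceeded unless $P=NP$. However, Brakensiek, Huang, Potechin, and Zwick [11] recently showed that even .8734 is unattainable for MAX SAT, assuming the Unique Games Conjecture and $P\neq NP$.

In this paper, we show that 7/8 can be approached on expanding instances, and that the functions of [8] are the only rounding needed. The *co-occurrence graph* of an instance has edge weights

$$A_{uv}=\frac1W\sum_{C_j\text{ contains }x_u\text{ and }x_v}\frac{w(C_j)}{k_j(k_j-1)}\quad(u\ne v),\qquad A_{uu}=0. \tag{1}$$

Here a clause contains a variable if it has a literal on it, so the signs of the literals play no role. Let $d_u=\sum_vA_{uv}$, and let $N_{uv}=A_{uv}/\sqrt{d_ud_v}$ on the vertices with $d_u>0$. The *threshold rank* $\operatorname{rank}_\tau$ is the number of eigenvalues of $N$ larger than $\tau$. We call the instance a *$\tau$-expander* if $\operatorname{rank}_\tau\le1$.

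For $\Delta\ge1$, we call the instance *$\Delta$-dense* if $A_{uv}\le\Delta/n^2$ for all $u,v$. An example with constant $\Delta$ is an unweighted formula with $\Omega(n^2)$ clauses in which any two variables share $O(1)$ clauses. Figure 1 compares our results with earlier ones.

| Instances | Guarantee | Unattainable |
|---|---|---|
| all | .75 [24, 17], .7846 [8], .7877 [7], .7968 [9], 5/6 [15] | .8734† [11] |
| expanders, bounded threshold rank | $7/8-\varepsilon$ (this paper) | $7/8+\varepsilon$‡ (this paper) |
| $\Delta$-dense, $\Delta$ fixed | $.92-\varepsilon$, randomized (this paper) | |

Figure 1: MAX SAT with all clause lengths. The guarantee in the second row uses $\tau=c\varepsilon^2$. † assumes the Unique Games Conjecture and $P\ne NP$. ‡ assumes Feige's hypothesis [16].

To describe the method, consider a clause whose literals have fractional values $y_1,\dots,y_k$. The LP gives it credit $z\le\min\{1,\sum_iy_i\}$. We add the constraints

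$$z\le y_i+(1-y_i)\sum_{i'\ne i}y_{i'}\qquad(i=1,\dots,k). \tag{2}$$

We prove that they raise the integrality ratio from 3/4 to exactly 7/8. This holds with no assumption on the instance. Expansion is used only to find a good solution of the resulting nonconvex program. For an optimal assignment, or any other, let $\hat W_k$ be the weight of the clauses of length $k$ that it satisfies. Our algorithm finds an assignment of value at least

$$.8769\hat W_1+.8769\hat W_2+.875\hat W_3+.8769\sum_{k\ge4}\hat W_k-\varepsilon W,$$

in time exponential in the threshold rank and polynomial in the size of the instance.

Several of our tools are known. Constraint (2) is the bound of Kounias [21] on the probability of a union, with products in place of joint probabilities. Semidefinite relaxations such as that of [15] use bounds of this type with new variables for the joint probabilities. Low-degree upper bounds on predicates are also used for random and semirandom instances [2, 14, 5]. Lemma 3.3 is a version of an inequality of Anderson, Hopkins, Rajaraman, and Steurer [4], which builds on [10, 13]. Our search uses the potential argument of boosting proofs of regularity lemmas [22]. For dense instances we combine exhaustive sampling [6] with matrix concentration, as Brandão and Harrow [12] did for operator norms.

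Bounded threshold rank gives approximation schemes for constraints on two variables [10, 18, 4]. The schemes for constraints on $k\ge3$ variables in [1, 6] assume more, namely high-dimensional expansion or $\Omega(n^k)$ constraints. Under an assumption on the co-occurrence graph alone, we know of no earlier guarantee for MAX SAT beyond the general ones.

Our results have two further consequences. First, the basic semidefinite relaxation cannot certify our guarantee. In the gap instances of [11], the matrix $A$ is constant on the blocks formed by at most three families of variables, apart from its zero diagonal. They therefore have $\operatorname{rank}_\tau\le3$ for every $\tau>0$. Second, pairwise independent distributions, which underlie the 7/8 barrier for clauses of length three, can always be rounded within 7/8, even with arbitrary biases and mixed lengths (Corollary 2.5).

Section 2 recalls the rounding functions of Asano and Williamson and analyzes them against the tightened relaxations. Section 3 gives the approximation algorithms and the matching conditional bound.

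## 2 The Rounding Functions of Asano and Williamson

For $\frac12\le a\le1$, Asano and Williamson set $x_i$ true with probability $f^a(y_i)$, where

$$f^a(y)=\begin{cases}ay+1-a&\text{if }0\le y\le1-\frac1{2a},\\[2pt] \frac12&\text{if }1-\frac1{2a}\le y\le\frac1{2a},\\[2pt] ay&\text{if }\frac1{2a}\le y\le1.\end{cases}$$

(They write $f_1^a$.) For all $y\in[0,1]$,

$$f^a(y)\ge ay\qquad\text{and}\qquad f^a(y)\ge1-a. \tag{3}$$

Since $f^a(1-y)=1-f^a(y)$, negated literals need no separate treatment. We therefore consider one clause $C$ whose literals have values $\boldsymbol y=(y_1,\dots,y_k)\in[0,1]^k$. It is satisfied with probability

$$C(f^a(\boldsymbol y))=1-\prod_{i=1}^k\bigl(1-f^a(y_i)\bigr).$$

Let $S_t$ be the elementary symmetric polynomial of degree $t$ in $y_1,\dots,y_k$, and let $\boldsymbol y_{-i}$ be $\boldsymbol y$ with $y_i$ deleted. Define

$$\begin{aligned}
z^{(1)}(\boldsymbol y)&=\min\{1,\ S_1\},\\
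z^{(2)}(\boldsymbol y)&=\min_i\ \bigl[y_i+(1-y_i)\,z^{(1)}(\boldsymbol y_{-i})\bigr],\\
z^{(3)}(\boldsymbol y)&=\min\Bigl\{S_1-S_2+S_3,\ \ \min_i\ \bigl[y_i+(1-y_i)\,z^{(2)}(\boldsymbol y_{-i})\bigr]\Bigr\}.
\end{aligned}$$

All three are taken to be 0 on the empty list. Since $1-y_i\ge0$, the function $z^{(\ell)}$ is a minimum of finitely many multilinear polynomials of degree at most $\ell$, one of which is the constant 1.

At a 0–1 point, $z^{(\ell)}$ equals the truth value of $C$. For $\ell=3$ this uses $S_1-S_2+S_3=1+\binom{t-1}3$ when $t\ge1$ literals are true. In particular the polynomials are nonnegative at all 0–1 points, so $0\le z^{(\ell)}\le1$ on the whole cube.

Writing $z_j^{(\ell)}$ for $z^{(\ell)}$ applied to the literals of $C_j$, we obtain the relaxations

$$(R_\ell)\qquad\max\ \sum_jw(C_j)\,z_j^{(\ell)}(\boldsymbol y)\quad\text{s.t. }\boldsymbol y\in[0,1]^n.$$

Here $(R_1)$ is the LP of Goemans and Williamson, and $(R_2)$ is that LP with the constraints (2) added. The *integrality ratio* of $(R_\ell)$ is the infimum, over all instances, of $\hat W$ divided by the optimal value of $(R_\ell)$.

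For $(R_1)$ we use the following result. Let $\gamma_1^a=a$, and for $k\ge2$ let

$$\gamma_k^a=1-\max\left\{\frac12a^{k-1}\Bigl(1-\frac{1-\frac1{2a}}{k-1}\Bigr)^{k-1},\ \ a^k\Bigl(1-\frac1k\Bigr)^k\right\}. \tag{4}$$

**Theorem 2.1** ([8, Theorems 2.1 and 2.6]) For $\frac12\le a\le1$, we have $C(f^a(\boldsymbol y))\ge\gamma_k^a\,z^{(1)}(\boldsymbol y)$, and $\gamma_2^a=\frac34$. For $\frac34\le a\le\sqrt2-\frac12$ and $k\ge3$, we have $\gamma_k^a\ge\gamma_3^a=1-(2a+1)^2/32$.

The first inequality is stated in [8] for an optimal LP solution. Its proof uses only that the clause variable equals $\min\{1,S_1\}$, so it applies to every $\boldsymbol y$.

Two examples limit what can hold for $(R_2)$. First take all eight clauses of length three on three variables, with unit weights. The point $(\frac12,\frac12,\frac12)$ has relaxed value 8, while $\hat W=7$.

Next let $a^*$ be the positive root of

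$$a+\Bigl(\frac{3a}4\Bigr)^5=1,\qquad .8769<a^*<.877.$$

Spread weight $b=5(3a^*/4)^4$ evenly over the unit clauses $\bar x_i$, and weight 1 evenly over all clauses of five unnegated variables. The point $(\frac14,\dots,\frac14)$ has relaxed value $\frac34b+1$. An assignment in which a fraction $q$ of the variables is false has value $bq+1-q^5+O(1/n)$. The main term is largest at $q=3a^*/4$, where it equals $a^*(\frac34b+1)$.

Thus the integrality ratio is at most 7/8, and it is at most $a^*$ even without clauses of length three. Both bounds turn out to be exact. Let $\beta_1^a=a$, and for $k\ge2$ let

$$\lambda_k^a=a^k\Bigl(1-\frac1{k-1}\Bigr)^k,\qquad\beta_k^a=\min\Bigl\{a,\ \frac{1+\gamma_{k-1}^a}2,\ 1-\lambda_k^a\Bigr\}. \tag{5}$$

Note that $\lambda_2^a=0$ and that $\lambda_k^a$ is nondecreasing in $a$. Table 1 in Appendix A shows that $\lambda_k^a\le.16$ for all $k$ when $a\le.92$.

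**Theorem 2.2** For $\frac12\le a\le.92$, every $k\ge1$, and every $\boldsymbol y\in[0,1]^k$,

$$C(f^a(\boldsymbol y))\ge\beta_k^a\,z^{(2)}(\boldsymbol y).$$

**Theorem 2.3** For $a=.92$, every $k\ge1$, and every $\boldsymbol y\in[0,1]^k$,

$$C(f^a(\boldsymbol y))\ge.92\,z^{(3)}(\boldsymbol y).$$

Both proofs use the following lemma, which turns a guarantee of 3/4 into one of 7/8.

**Lemma 2.4** Suppose that $y_1\ge1-\frac1{2a}$ and $C(f^a(\boldsymbol y_{-1}))\ge\gamma s$, where $\gamma,s\in[0,1]$. Then

$$C(f^a(\boldsymbol y))\ge\min\Bigl\{a,\frac{1+\gamma}2\Bigr\}\bigl(y_1+(1-y_1)s\bigr).$$

**Proof:** Let $p=f^a(y_1)$, so that $p\ge\frac12$. Then $C(f^a(\boldsymbol y))\ge p+(1-p)\gamma s$. This bound and the claimed one are both affine in $s$, so it suffices to compare them at $s=0$ and $s=1$. At $s=0$ we have $p\ge ay_1$ by Eq. (3). At $s=1$ we have $p+(1-p)\gamma\ge(1+\gamma)/2$. $\square$

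**Proof of Theorem 2.2:** For $k=1$ this is Eq. (3). Let $k\ge2$, and assume by symmetry that $y_1$ is the largest coordinate. Put

$$m=k-1,\qquad s=z^{(1)}(\boldsymbol y_{-1}),\qquad z=y_1+(1-y_1)s.$$

Since $z^{(2)}(\boldsymbol y)\le z$, it is enough to prove $C(f^a(\boldsymbol y))\ge\beta_k^az$.

Case 1: $y_1\ge1-\frac1{2a}$. Theorem 2.1 gives $C(f^a(\boldsymbol y_{-1}))\ge\gamma_{k-1}^as$, and Lemma 2.4 gives the claim.

Case 2: $y_1<1-\frac1{2a}$. Now $1-f^a(y_i)=a(1-y_i)$ for every $i$. By the arithmetic/geometric mean inequality, and then by convexity in $s\in[0,1]$,

$$\prod_{i=2}^k(1-y_i)\le\Bigl(1-\frac sm\Bigr)^m\le(1-s)+s\Bigl(1-\frac1m\Bigr)^m.$$

Multiplying by $a^k(1-y_1)$ and using $(1-y_1)(1-s)=1-z$, we get

$$1-C(f^a(\boldsymbol y))\le a^k(1-z)+a^k(1-y_1)\,s\Bigl(1-\frac1m\Bigr)^m. \tag{6}$$

We claim that the last term is at most $\lambda_k^a$. For $m=1$ it is zero. For $m\ge2$ we must show $(1-y_1)s\le1-\frac1m$. This is immediate if $y_1\ge\frac1m$. Otherwise, since $y_1$ is the largest coordinate and $y(1-y)$ increases on $[0,\frac12]$,

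$$(1-y_1)s\le my_1(1-y_1)\le1-\frac1m.$$

Finally, $a^k\le1-\lambda_k^a$. This is clear for $k=2$, and for $k\ge3$ we have $a^k\le.92^3<.78$ and $\lambda_k^a\le.16$. Eq. (6) therefore gives

$$C(f^a(\boldsymbol y))\ge1-\lambda_k^a-a^k(1-z)\ge(1-\lambda_k^a)\,z\ge\beta_k^az.\qquad\square$$

**Proof of Theorem 2.3:** Let $a=.92$. For $k\ge2$, the two terms in the maximum of Eq. (4) are at most $\frac12a\,e^{-(1-1/(2a))}<.30$ and $a^2/e<.32$, respectively. Hence $\gamma_k^a\ge.68$ for all $k$. Together with $\lambda_k^a\le.16$, this gives $\beta_k^a\ge.84$ for all $k$. Again let $y_1$ be the largest coordinate.

Case 1: $y_1\ge1-\frac1{2a}$. By Theorem 2.2, Lemma 2.4 applies with $\gamma=.84$ and $s=z^{(2)}(\boldsymbol y_{-1})$. (For $k=1$ its hypothesis reads $0\ge0$.) The claim follows because $(1+.84)/2=.92$.

Case 2: $y_1<1-\frac1{2a}$. Put

$$p=\prod_{i=1}^k(1-y_i),\qquad p_k=\frac{1-a}{a^k}.$$

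Then

$$C(f^a(\boldsymbol y))=1-a^kp=a-a^k(p-p_k). \tag{7}$$

If $p\le p_k$, this is at least $a$, and we are done. Suppose that $p>p_k$.

We claim that $S_4\le p_k$. For $k\le3$ we have $S_4=0$. For each $k\ge4$, Table 2 in Appendix A gives a number $t_k\in[0,1]$ with

$$(1-t_k)^k\le p_k\qquad\text{and}\qquad\binom k4t_k^4\le p_k.$$

Let $\bar y=S_1/k$. Since $(1-\bar y)^k\ge p>p_k$, we have $\bar y<t_k$. Maclaurin's inequality now gives $S_4\le\binom k4\bar y^4\le p_k$.

The Bonferroni inequality for independent events of probabilities $y_i$ says that $1-p\ge S_1-S_2+S_3-S_4$. Thus

$$z^{(3)}(\boldsymbol y)\le1-p+S_4\le1-(p-p_k).$$

By Eq. (7), $C(f^a(\boldsymbol y))\ge a-a(p-p_k)\ge a\,z^{(3)}(\boldsymbol y)$. $\square$

We now choose the parameter in Theorem 2.2.

**Corollary 2.5** Let $\frac78\le a\le a^*$.

1. We have $\beta_3^a=\frac78$, and $\beta_k^a=a$ for every $k\ne3$.
2. The integrality ratio of $(R_2)$ is exactly $\frac78$. On instances with no clause of length three it is exactly $a^*$.
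3. Let $\nu$ be a distribution on truth assignments with mean $\boldsymbol y$. If the literals of $C_j$ are pairwise independent under $\nu$, or just have nonnegative covariances, then $C_j(f^a(\boldsymbol y))\ge\frac78\Pr_\nu[C_j\text{ is satisfied}]$.

**Proof:** By the definition of $a^*$, we have $\lambda_5^a\le1-a$. For $k\ne5$, Table 1 gives $\lambda_k^a\le.12<1-a$. The middle term of the minimum in Eq. (5) is $(1+a)/2$ for $k=2$ and $\frac78$ for $k=3$. For $k\ge4$ it exceeds $.88$, since $\gamma_{k-1}^a\ge1-(2.754)^2/32>.76$ by Theorem 2.1. This proves Part 1.

Part 2 follows from Theorem 2.2 with $a=a^*$, together with the two examples above.

For Part 3, index the literals of $C_j$ by $1,\dots,k$ and fix one of them, $i$. If the clause holds, then either literal $i$ is true, or it is false and some literal $i'\ne i$ is true. For each $i'$ the latter event has probability at most $(1-y_i)y_{i'}$. Hence $\Pr_\nu[C_j\text{ is satisfied}]\le z_j^{(2)}(\boldsymbol y)$, and Theorem 2.2 applies. $\square$

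## 3 The Approximation Algorithms

We do not need to solve $(R_2)$ or $(R_3)$ optimally. It is enough to find a point whose relaxed value is nearly that of the best truth assignment. Section 3.1 describes the objective function around a point, Section 3.2 gives the algorithms, and Section 3.3 analyzes them. Section 3.4 shows that 7/8 is optimal under Feige's hypothesis. In Sections 3.1–3.3 we scale the weights so that $W=1$, and we fix $0<\varepsilon<1$.

### 3.1 The relaxation on short clauses

We use two settings of the parameters. Call a clause *short* if it has at most $K$ literals.

| | $\ell$ | $a$ | $K$ | $c_j$ |
|---|---|---|---|---|
| Algorithm (1) | 2 | .8769 | 15 | $\frac78w(C_j)$ if $k_j=3$, and $a\,w(C_j)$ otherwise |
| Algorithm (2) | 3 | .92 | 30 | $a\,w(C_j)$ |

In both settings $a^{K+1}\le1-a$, since $.8769^{16}<.1223$ and $.92^{31}<.0755$. By Eq. (3), rounding any point with $f^a$ satisfies each long clause with probability at least $a$. Define

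$$Z(\boldsymbol y)=\sum_{C_j\text{ short}}c_j\,z_j^{(\ell)}(\boldsymbol y).$$

By Theorems 2.2 and 2.3 and Corollary 2.5, the short clauses contribute at least $Z(\boldsymbol y)$ to $F(f^a(\boldsymbol y))$. Thus, for every truth assignment $\hat{\boldsymbol x}$,

$$Z(\boldsymbol y)\ge Z(\hat{\boldsymbol x})-\varepsilon\quad\Longrightarrow\quad F(f^a(\boldsymbol y))\ge\sum_jc_j\,C_j(\hat{\boldsymbol x})-\varepsilon. \tag{8}$$

Given $\boldsymbol y$, choose for each short clause a polynomial attaining the minimum that defines $z_j^{(\ell)}(\boldsymbol y)$. Let $P$ be the sum of these polynomials with weights $c_j$. Then $P(\boldsymbol y)=Z(\boldsymbol y)$, and $P\ge Z$ on the whole cube. Putting $\boldsymbol h=\hat{\boldsymbol x}-\boldsymbol y$ and expanding $P$ at $\boldsymbol y$, we obtain

$$Z(\hat{\boldsymbol x})-Z(\boldsymbol y)\ \le\ \boldsymbol g\cdot\boldsymbol h+\boldsymbol h^T\Bigl(B+\sum_uh_uT_u\Bigr)\boldsymbol h, \tag{9}$$

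where

$$g_u=\partial_uP(\boldsymbol y),\qquad B_{uv}=\tfrac12\partial_u\partial_vP(\boldsymbol y),\qquad(T_u)_{vv'}=\tfrac16\partial_u\partial_v\partial_{v'}P.$$

These quantities can be computed without knowing $\hat{\boldsymbol x}$. For $\ell=2$ all $T_u$ vanish.

Define

$$D_u=\frac1n+\sum_{C_j\text{ contains }x_u}\frac{w(C_j)}{k_j}.$$

Then $\sum_uD_u=2$, $D_u\ge d_u$, and $\sum_ud_u\le1$.

Since $K\le30$, the first three derivatives of the clause polynomials are bounded on the cube by an absolute constant. A derivative vanishes unless its variables are distinct and all belong to the clause. Comparing with Eq. (1), we find an absolute constant $\kappa\ge1$ such that

$$|g_u|\le\kappa D_u,\qquad|B_{uv}|\le\kappa A_{uv},\qquad\sum_{v'}|(T_u)_{vv'}|\le\kappa A_{uv}. \tag{10}$$

Call $\boldsymbol q\in\mathbb R^n$ a *direction* if $\sum_uq_u^2/D_u\le1$. By Eq. (10), $\boldsymbol g/(2\kappa)$ is a direction. For every unit vector $\boldsymbol e$, so are $(\sqrt{d_u}\,e_u)_u$ and $\boldsymbol e/\sqrt n$.

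### 3.2 The algorithms

Each algorithm has a step size $\delta$, and it builds a tree of depth $\lfloor2/\delta^2\rfloor+1$ whose nodes are points of $[0,1]^n$. The root is $(\frac12,\dots,\frac12)$. At a node $\boldsymbol y$ it computes a list of directions. Each direction $\boldsymbol q$ gives a child whose coordinates are $y_u+\delta q_u/D_u$, truncated to $[0,1]$. The algorithm takes the node with the largest value of $Z$, applies $f^a$, and derandomizes by conditional probabilities.

The list always contains $\boldsymbol g/(2\kappa)$. Its other members are as follows.

**Algorithm (1)** Let $\sigma=\varepsilon/(4\kappa)$ and $\delta=\sigma/2$. On the vertices of positive degree, form the matrix

$$\tilde B_{uv}=\frac{B_{uv}}{\kappa\sqrt{d_ud_v}}.$$

Let $V$ be the span of its eigenvectors with eigenvalue larger than $\sigma$. Take a net of $2^{O(\dim V)}$ unit vectors in $V$ such that every unit vector of $V$ has inner product at least $\frac12$ with one of them. (One can normalize the nonzero points of a grid of spacing $1/(2\sqrt{\dim V})$ in the ball of radius 2.) For each net vector $\boldsymbol e$, put $(\sqrt{d_u}\,e_u)_u$ in the list.

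**Algorithm (2)** This algorithm is for $\Delta$-dense instances. Let

$$\eta=\frac\varepsilon{10},\qquad L=2\kappa\Delta,\qquad\delta=\Bigl(\frac\eta L\Bigr)^{3/2},\qquad t=\Bigl\lceil\frac{8L^2}{\eta^2}\ln\frac{6n^2}{\delta^2}\Bigr\rceil.$$

At each node, draw new independent uniform indices $u_1,\dots,u_t$. For each $\boldsymbol b\in\{0,1\}^t$, compute an orthonormal eigenbasis of

$$M_{\boldsymbol b}=nB+\frac{n^2}t\sum_{i=1}^t(b_i-y_{u_i})\,T_{u_i}.$$

For each vector $\boldsymbol e$ of this basis, put $\pm\boldsymbol e/\sqrt n$ in the list.

We treat eigenvectors as exact. The estimates below tolerate errors that are small compared with $\delta$, so the usual numerical approximations change only the constants.

### 3.3 Analysis

**Theorem 3.1** There is an absolute constant $c>0$ such that the following holds. Let $r=\max\{1,\operatorname{rank}_{c\varepsilon^2}\}$. Algorithm (1) is deterministic and runs in time $2^{O(r/\varepsilon^6)}$ times a polynomial in the input size. For every truth assignment $\hat{\boldsymbol x}$, with $\hat W_k$ the weight of the clauses of length $k$ that $\hat{\boldsymbol x}$ satisfies, the output has value at least

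$$\frac78\hat W_3+.8769\sum_{k\ne3}\hat W_k-\varepsilon W.$$

In particular, its value is at least $(\frac78-2\varepsilon)\hat W$.

**Theorem 3.2** For fixed $\Delta$ and $\varepsilon$, Algorithm (2) runs in polynomial time. On a $\Delta$-dense instance, its output has value at least $(.92-2\varepsilon)\hat W$ with probability at least $1-1/n$.

The following lemma bounds the dimension of $V$. As noted in Section 1, it is essentially from [4, 10, 13]. We include the short proof.

**Lemma 3.3** Let $\tilde B$ be symmetric with $|\tilde B_{uv}|\le N_{uv}$, and let $\tau=\sigma^2/2$. Then $\tilde B$ has at most $\operatorname{rank}_\tau/\tau^2$ eigenvalues larger than $\sigma$.

**Proof:** Suppose there are $s\ge1$ such eigenvalues. Let $X$ be $1/s$ times the orthogonal projection onto their eigenspace. Then $\operatorname{tr}X=1$, $\|X\|_F^2=1/s$, and

$$\sigma<\operatorname{tr}(\tilde BX)\le\sum_{u,v}N_{uv}|X_{uv}|.$$

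Put $b_u=\sqrt{X_{uu}}$ and $Y_{uv}=X_{uv}^2/(b_ub_v)$, with $Y_{uv}=0$ when $b_ub_v=0$. By the Schur product theorem, $Y$ is positive semidefinite, and its trace is 1. Since $|X_{uv}|\le b_ub_v$, we also have $\|Y\|_F^2\le1/s$.

The vector $\boldsymbol b$ has unit length and $\|N\|\le1$. So the Cauchy–Schwarz inequality gives

$$2\tau=\sigma^2<\operatorname{tr}(NY)\cdot\boldsymbol b^TN\boldsymbol b\le\operatorname{tr}(NY).$$

Let $\Pi$ project onto the eigenvectors of $N$ with eigenvalue larger than $\tau$. Then $N\preceq\tau I+\Pi$, and hence

$$\operatorname{tr}(NY)\le\tau+\|\Pi\|_F\|Y\|_F\le\tau+\sqrt{\operatorname{rank}_\tau/s}.$$

The lemma follows. $\square$

Fix a truth assignment $\hat{\boldsymbol x}$, and call a node $\boldsymbol y$ *poor* if $Z(\boldsymbol y)<Z(\hat{\boldsymbol x})-\varepsilon$.

**Lemma 3.4** At a poor node, the list of Algorithm (1) contains a direction $\boldsymbol q$ with $\boldsymbol q\cdot(\hat{\boldsymbol x}-\boldsymbol y)\ge\delta$. On a $\Delta$-dense instance, the same holds for Algorithm (2) with probability at least $1-\delta^2/(3n)$.

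**Proof:** Let $\boldsymbol h=\hat{\boldsymbol x}-\boldsymbol y\in[-1,1]^n$. If $\boldsymbol g\cdot\boldsymbol h\ge\varepsilon/2$, we take $\boldsymbol q=\boldsymbol g/(2\kappa)$, since $\delta\le\varepsilon/(4\kappa)$ in both algorithms. Otherwise Eq. (9) gives

$$\boldsymbol h^T\Bigl(B+\sum_uh_uT_u\Bigr)\boldsymbol h\ge\frac\varepsilon2. \tag{11}$$

Consider Algorithm (1). Put $\tilde h_u=\sqrt{d_u}\,h_u$, so that $\|\tilde{\boldsymbol h}\|\le1$. Eq. (11) says that $\tilde{\boldsymbol h}^T\tilde B\tilde{\boldsymbol h}\ge2\sigma$. By Eq. (10), $|\tilde B_{uv}|\le N_{uv}$, and so $\|\tilde B\|\le1$. The eigenvalues at most $\sigma$ contribute at most $\sigma$ to the quadratic form. Hence the projection of $\tilde{\boldsymbol h}$ onto $V$ has squared length at least $\sigma$. Some net vector $\boldsymbol e$ therefore satisfies

$$\sum_u\sqrt{d_u}\,e_uh_u=\boldsymbol e\cdot\tilde{\boldsymbol h}\ge\frac{\sqrt\sigma}2\ge\delta.$$

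Now consider Algorithm (2), and let $M=n(B+\sum_uh_uT_u)$. The number $(T_u)_{vv'}$ is symmetric in its three indices, so Eq. (10) gives $|M_{vv'}|\le2\kappa nA_{vv'}\le L/n$. Thus $\|M\|_F\le L$. Eq. (10) also bounds every absolute row sum of $T_u$ by $\kappa\Delta/n^2$, so $\|n^2T_u\|\le L/2$.

Let $M'=M_{\boldsymbol b}$ for the choice $b_i=\hat x_{u_i}$. Then $M'-M$ is the average of $t$ independent symmetric $n\times n$ matrices of mean zero and norm at most $L$. By the matrix Hoeffding inequality [23, Theorem 1.3], such an average has norm larger than $\eta$ with probability at most

$$2n\exp\Bigl(-\frac{t\eta^2}{8L^2}\Bigr)\le\frac{\delta^2}{3n}.$$

Suppose that $\|M'-M\|\le\eta$. At most $L^2/\eta^2$ eigenvalues of $M$ exceed $\eta$. By Weyl's inequality, at most $L^2/\eta^2$ eigenvalues of $M'$ exceed $2\eta$, and none exceeds $L+\eta\le2L$.

Put $\bar{\boldsymbol h}=\boldsymbol h/\sqrt n$, which has norm at most 1. Eq. (11) gives $\bar{\boldsymbol h}^TM'\bar{\boldsymbol h}\ge5\eta-\eta=4\eta$. The eigenvalues above $2\eta$ must contribute at least $2\eta$ to this. So one of their eigenvectors $\boldsymbol e$ satisfies

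$$(\boldsymbol e\cdot\bar{\boldsymbol h})^2\ge\frac{2\eta}{2L\cdot L^2/\eta^2}=\delta^2.$$

One of $\pm\boldsymbol e/\sqrt n$ is the required direction. $\square$

**Proof of Theorems 3.1 and 3.2:** Let $\Phi(\boldsymbol y)=\sum_uD_u(\hat x_u-y_u)^2$, so that $0\le\Phi\le2$ on the cube. Starting at the root, follow the direction given by Lemma 3.4 for as long as the current node is poor. Truncation to $[0,1]$ moves no coordinate away from $\hat x_u$. Thus a step from $\boldsymbol y$ to $\boldsymbol y'$ satisfies

$$\Phi(\boldsymbol y')\le\Phi(\boldsymbol y)-2\delta\,\boldsymbol q\cdot(\hat{\boldsymbol x}-\boldsymbol y)+\delta^2\sum_u\frac{q_u^2}{D_u}\le\Phi(\boldsymbol y)-\delta^2.$$

There can be at most $2/\delta^2$ such steps, so the tree contains a node that is not poor. For Algorithm (2), Lemma 3.4 is invoked at most $3/\delta^2$ times along this path, each time with a fresh sample. The total failure probability is therefore at most $1/n$.

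It follows that the node of largest $Z$ is not poor. Eq. (8) and $\hat W\ge\frac12$ now give the stated values.

In Algorithm (1), the depth is $O(1/\varepsilon^2)$. By Lemma 3.3, $\dim V=O(r/\varepsilon^4)$ at every node, with $c=1/(32\kappa^2)$. The tree thus has $2^{O(r/\varepsilon^6)}$ nodes. In Algorithm (2), with $\Delta$ and $\varepsilon$ fixed, the depth is constant and each list has $1+2n\cdot2^t=n^{O(1)}$ members. $\square$

### 3.4 Optimality on expanders

A *random formula of density $\rho$* has $m=\rho n$ independent, uniformly chosen clauses of length three. Feige's hypothesis [16] asserts that there are arbitrarily large constants $\rho$ with the following property. No polynomial-time algorithm declares most such formulas unsatisfiable while never declaring a satisfiable formula unsatisfiable.

**Theorem 3.5** Assume Feige's hypothesis. For all $\varepsilon,\tau>0$, there is no deterministic $(\frac78+\varepsilon)$-approximation algorithm for MAX 3SAT on $\tau$-expanders.

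**Proof:** A random formula of constant density need not be an expander, so we first repair it. Let $H_{uv}$ be the number of clauses containing both $x_u$ and $x_v$, with $H_{uu}=0$. Let $J$ be the all-ones matrix, and put

$$E=H-\frac{6\rho}{n-1}(J-I),$$

which has mean zero.

For $\boldsymbol s,\boldsymbol s'\in\{\pm1\}^n$, each clause contributes a number in $[-6,6]$ to $\boldsymbol s^TH\boldsymbol s'$. By Hoeffding's inequality, $\boldsymbol s^TE\boldsymbol s'>12n\sqrt\rho$ has probability at most $e^{-2n}$. By a union bound and bilinearity, with probability $1-o(1)$,

$$\boldsymbol s^TE\boldsymbol s'\le12n\sqrt\rho\qquad\text{for all }\boldsymbol s,\boldsymbol s'\in[-1,1]^n. \tag{12}$$

In the same way, with probability $1-o(1)$ no assignment satisfies more than $(\frac78+\rho^{-1/2})m$ clauses.

We now use the standard Grothendieck factorization. Grothendieck's inequality (see [3]) says that $\operatorname{tr}(EX)\le1.8\max_{\boldsymbol s,\boldsymbol s'}\boldsymbol s^TE\boldsymbol s'$ for every positive semidefinite $X$ with unit diagonal. If Eq. (12) holds, then by semidefinite programming duality we can compute a diagonal matrix $Q\succeq E$ with $\operatorname{tr}Q\le24n\sqrt\rho$. Its entries are nonnegative because $E$ has zero diagonal.

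Let $U=\{u:Q_{uu}\le\rho^{3/4}\}$. Then

$$n-|U|\le24n\rho^{-1/4}\qquad\text{and}\qquad E_U\preceq\rho^{3/4}I,$$

where $E_U$ is the principal submatrix on $U$. Call a clause *damaged* if it contains a variable outside $U$. Apply Eq. (12) to the indicator vector of the complement of $U$ and the all-ones vector. This shows that the number of damaged clauses is at most

$$\tfrac12\bigl(6\rho(n-|U|)+12n\sqrt\rho\bigr)\le78m\rho^{-1/4}.$$

Build an instance on the variables in $U$ as follows.

1. Keep each undamaged clause, with weight 1.
2. If a damaged clause has two literals in $U$, keep their disjunction with weight $\frac13$. Discard the other damaged clauses.
3. Add all clauses $x_u\vee x_v$ for distinct $u,v\in U$, with equal weights totaling $m\rho^{-1/8}$.

The value of any assignment differs from the number of original clauses it satisfies by at most $\theta m$, where $\theta=78\rho^{-1/4}+\rho^{-1/8}$.

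By Eq. (1), the new instance satisfies, for some $b>0$,

$$WA=\tfrac16E_U+b(J-I)\preceq\rho^{3/4}I+bJ.$$

Step 3 ensures that $Wd_u\ge\rho^{7/8}$ for every $u\in U$. Hence $N$ is bounded above by $\rho^{-1/8}I$ plus a matrix of rank one. So the new instance is a $\rho^{-1/8}$-expander.

Now suppose that the approximation algorithm exists. Let $\rho$ be any constant large enough that $\rho^{-1/8}\le\tau$, $\theta\le\frac12$, and

$$\tfrac78+\rho^{-1/2}+\theta<(\tfrac78+\varepsilon)(1-\theta).$$

Given a formula, compute $Q$ and check the bounds on $\operatorname{tr}Q$ and on the number of damaged clauses. If both hold, run the approximation algorithm on the new instance. Declare the formula unsatisfiable if the value returned is below $(\frac78+\varepsilon)(1-\theta)m$.

A satisfiable formula that passes the checks gives a $\tau$-expander with optimal value at least $(1-\theta)m$, so it is never declared unsatisfiable. A random formula is declared unsatisfiable with probability $1-o(1)$. This holds for every sufficiently large $\rho$, contrary to the hypothesis. $\square$

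We do not know whether Theorem 3.5 holds assuming only $P\ne NP$, or whether the loss of $\varepsilon$ in Theorem 3.1 can be removed on sufficiently good expanders. We do not claim that the constant .92 is optimal.

## Appendix

### A Numerical Values

Table 1 gives $\lambda_k^a=\bigl(a\frac{k-2}{k-1}\bigr)^k$, rounded up. The last column uses $\lambda_k^a\le a^k/e\le a^{10}/e$.

**Table 1**

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\ge10$ |
|---|---|---|---|---|---|---|---|---|
| $a=.877$ | .0844 | .1169 | .1232 | .1193 | .1114 | .1020 | .0923 | .0991 |
| $a=.92$ | .0974 | .1416 | .1565 | .1590 | .1557 | .1496 | .1420 | .1599 |

Table 2 gives the numbers $t_k$ used in the proof of Theorem 2.3. The third and fourth columns are rounded up, and $p_k=.08/.92^k$ is rounded down. The last row uses the bounds $e^{-3/2}$, $(3/2)^4/24$, and $p_k\ge p_{13}$.

**Table 2**

| $k$ | $t_k$ | $(1-t_k)^k$ | $\binom k4t_k^4$ | $p_k$ |
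|---|---|---|---|---|
| 4 | .50 | .063 | .063 | .111 |
| 5 | .37 | .100 | .094 | .121 |
| 6 | .30 | .118 | .122 | .131 |
| 7 | .25 | .134 | .137 | .143 |
| 8 | .21 | .152 | .137 | .155 |
| 9 | .19 | .151 | .165 | .169 |
| 10 | .16 | .175 | .138 | .184 |
| 11 | .15 | .168 | .168 | .200 |
| 12 | .13 | .189 | .142 | .217 |
| $\ge13$ | $3/(2k)$ | .224 | .211 | .236 |
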